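# The Exact Range of Consistency of the Fixed-Bandwidth Kernel Density Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The fixed-bandwidth kernel density estimator (fbKDE) of Cruz Cortés and Scott fits signed kernel weights by least squares in an $\ell_1$ ball of radius $R_n$. They proved convergence in probability, for radial kernels and continuous square-integrable densities, when $R_n\to\infty$ and $R_n=o(\sqrt{n/\log n})$. We show that the exact condition is $R_n\to\infty$ and $R_n=O(n/\sqrt{\log n})$. Under this condition the same estimator converges almost surely, for every bounded positive definite kernel on a general domain and every square-integrable density that the kernel can approximate. For every other sequence of radii, consistency fails in a model satisfying all of their remaining hypotheses. We also obtain a sharper oracle inequality and faster, dimension-free rates of convergence.

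## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$. The kernel density estimator (KDE) averages the functions $k(\cdot,X_i)$, and it recovers $f$ only if the bandwidth of $k$ shrinks with $n$. Cruz Cortés and Scott [1] showed that signed weights can take the place of a shrinking bandwidth. Their estimator has the form

$$f_\alpha=\sum_{j=1}^n\alpha_jk(\cdot,Z_j),\qquad \|\alpha\|_1\le R_n,$$

where $k$ is fixed and the centers $Z_j$ are perturbed observations. Their main theorem gives $L^2$ consistency in probability when $R_n\to\infty$ and $R_n^2\log n/n\to0$.

The radius $R_n$ is thus the smoothing parameter of the fbKDE. For the KDE, the consistent bandwidth sequences are known exactly [2]. Here we answer the corresponding question for the radius. The answer is

$$R_n\to\infty\qquad\text{and}\qquad \limsup_{n\to\infty}\frac{R_n\sqrt{\log n}}{n}<\infty. \tag{R}$$

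The upper limit exceeds the square of the one in [1], and it is itself admissible. Under (R) we prove almost sure convergence, with no continuity assumption on $f$ and no radiality or smoothness assumption on $k$. The domain may be a general measure space, an extension posed as an open problem in [1]. Conversely, in every dimension $d\ge4$ a single smooth radial kernel shows that (R) cannot be weakened, even under the hypotheses of [1].

Section 2 recalls the estimator and Section 3 discusses earlier work. Section 4 states the results, Section 5 concludes, and Section 6 contains the proofs.

## 2 Fixed bandwidth KDE

Let $f$ be a density with respect to a known measure $\mu$ on a set $\mathcal X$. Each observation $X_j$ comes with a center $Z_j\in\mathcal X$. In [1], $Z_j=X_j+\Gamma_j$, with independent perturbations $\Gamma_j$ drawn from a density $f_\Gamma$. Put

$$h_j=\int k(x,Z_j)f(x)\,d\mu(x),\qquad \widehat h_j=\frac1{n-1}\sum_{i\le n,\ i\ne j}k(X_i,Z_j),$$

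and let $H(\alpha)=\sum_j\alpha_jh_j$ and $H_n(\alpha)=\sum_j\alpha_j\widehat h_j$. The fbKDE is $\widehat f_n=f_{\widehat\alpha}$, where $\widehat\alpha$ is a measurable minimizer of

$$J_n(\alpha)=\int f_\alpha^2\,d\mu-2H_n(\alpha)\qquad\text{over}\qquad A_n=\{\alpha\in\mathbb R^n:\|\alpha\|_1\le R_n\},$$

with $R_n>0$. We make no change to this quadratic program.

## 3 Related work

Least-squares weighted KDEs with nonnegative weights were studied in [3, 4], where the consistency theory uses a vanishing bandwidth. Oracle inequalities for convex aggregation and $\ell_1$-penalized density estimation over a deterministic dictionary appear in [5, 6]. Fixed kernels have also been used with Hilbert norm penalties, in density estimation [7] and in regression [8]. For the fbKDE, we know of no improvement on the range of radii in [1] and no earlier necessary condition.

It is known that correlations in a dictionary improve bounds for $\ell_1$ methods. Van de Geer and Lederer [9] and Dalalyan, Hebiri and Lederer [10] show this for the Lasso. The latter split the noise into a projection and a small residual, as we do. Related results for kernel regression with data-dependent centers use capacity assumptions [11]. Here no capacity assumption is made, the density may be unbounded, and the noise has Poisson rather than Gaussian tails.

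Our main device is a sequential projection that makes the residual sub-Gaussian. It is similar in spirit to the freezing of tight constraints by Lovett and Meka [12]. We combine it with a self-normalized martingale inequality of a known type (compare [13]) and with the dyadic summation used in Kolmogorov's strong law. The counterexample uses Riesz products, the second moment method, and two classical Fourier restriction estimates [14, 15].

## 4 Theoretical Properties of the fbKDE

**Notation.** We write $\|\cdot\|_2$ for the norm of $L^2_\mu$, and $P$ and $P_Z$ for the laws of $X=X_1$ and $Z=Z_1$. The reproducing kernel Hilbert space of $k$ is $\mathcal H$. The letters $C,c$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

The following assumptions hold throughout.

**A0.** The measure $\mu$ is $\sigma$-finite, $L^2_\mu$ is separable, and $f\in L^2_\mu$.

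**A1.** The pairs $(X_i,Z_i)$, $i\ge1$, are iid, and $X_i$ has density $f$. The dependence within a pair is arbitrary.

**A2.** The kernel $k$ is measurable, symmetric and positive semidefinite, and $\mathcal H$ is separable. For all $z\in\mathcal X$, $k(z,z)\le C_k$ and $k(\cdot,z)\in L^2_\mu$.

All of our results rest on the next lemma. It charges part of the stochastic error to $\|f_\alpha\|_2$ and only a small remainder to $\|\alpha\|_1$.

**Lemma 1.** *For every $\eta>0$ there are nonnegative random variables $U_r,D_r$, $r\ge1$, with*

$$\sum_{r\ge1}\mathbb EU_r^2\le C\eta^{-2}e^{C/\eta^2}\|f\|_2^2,\qquad \mathbb P(D_r>x)\le2^{r+1}e^{-x^2}\quad(x>0),$$

*such that almost surely, for all $n\ge2$ and $\alpha\in\mathbb R^n$, with $r=\lceil\log_2n\rceil$,*

$$|H_n(\alpha)-H(\alpha)|\le U_r\|f_\alpha\|_2+\frac{C_k(C+\eta D_r)}{n-1}\|\alpha\|_1 .$$

An oracle inequality follows.

**Lemma 2.** *In the notation of Lemma 1, almost surely, for all $n\ge2$ and all $R_n>0$,*

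$$\|f-\widehat f_n\|_2^2\le\inf_{\alpha\in A_n}\|f-f_\alpha\|_2^2+U_r^2+\frac{4C_kR_n(C+\eta D_r)}{n-1}. \tag{1}$$

*In particular, for deterministic $R_n$ and $\varepsilon_n=C_kR_n\sqrt{\log n}/n$,*

$$\mathbb E\|f-\widehat f_n\|_2^2\le\mathbb E\inf_{\alpha\in A_n}\|f-f_\alpha\|_2^2+C(\|f\|_2\,\varepsilon_n)^{2/3}+C\varepsilon_n. \tag{2}$$

For comparison, the remainder in [1, Lemma 1], which does not use positive definiteness, has order $\sqrt n\,\varepsilon_n$.

### 4.1 Consistency of $\widehat f_n$

Let $\mathcal V$ be the closed linear span of the support of the law of $k(\cdot,Z)$ in $L^2_\mu$. Almost surely every $f_\alpha$ lies in $\mathcal V$, so no choice of weights can be consistent unless $f\in\mathcal V$. Let $f_{\mathcal V}$ be the orthogonal projection of $f$ onto $\mathcal V$.

**Theorem 1.** *If (R) holds, then $\|\widehat f_n-f_{\mathcal V}\|_2^2\to0$ almost surely and in expectation. In particular, the fbKDE is strongly consistent for every $f\in\mathcal V$. The almost sure statement also holds for data-dependent radii that satisfy (R) almost surely.*

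In the setting of [1, Theorem 1], the Lipschitz and support conditions put every $k(\cdot,z)$ in $\mathcal V$. The denseness of $\mathcal H$, on which the proof in [1] relies, then gives $f\in\mathcal V$. Here is a direct criterion.

**Lemma 3.** *Let $\mathcal X\subset\mathbb R^d$ be closed and $k(x,z)=K(x-z)$, where $K$ is continuous and positive definite on $\mathbb R^d$. Suppose that the absolutely continuous part of the spectral measure of $K$ has an a.e. positive density. Let $\mu$ be finite, or let $\mu$ be Lebesgue measure and $K$ integrable. If $P_Z$ has support $\mathcal X$, then $\mathcal V=L^2_\mu$. For a Gaussian $K$, the support condition may be replaced by absolute continuity of $P_Z$.*

Theorem 1 therefore covers the Gaussian kernel with Lebesgue measure on $\mathbb R^d$, which is used in the experiments of [1] but lies outside their theory. In that case one may even take $Z_j=X_j$.

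### 4.2 Necessity of condition (R)

**Theorem 2.** *For every $d\ge4$ there is a smooth, Lipschitz, positive definite kernel on $\mathcal X=\mathbb R^d$, strictly decreasing as a function of $|x-z|$, with the following property. For every deterministic sequence $(R_n)$ violating (R), there are a finite measure $\mu$, a continuous density $f\in L^2_\mu$ and a positive density $f_\Gamma$ such that, with $Z_j=X_j+\Gamma_j$, we have $\mathcal V=L^2_\mu$ but $\|\widehat f_n-f\|_2$ does not tend to zero in probability.*

*If the upper limit in (R) is infinite, the model can be chosen so that $\|\widehat f_n-f\|_2\to\infty$ almost surely along a deterministic subsequence.*

These models satisfy every hypothesis of [1, Theorem 1] other than the one on $R_n$. Hence a sequence of radii is consistent throughout that setting **if and only if** it satisfies (R).

The idea of the proof is as follows. When $R_n$ is too large, the optimality conditions force $\int k(x,Z_j)\widehat f_n(x)\,d\mu(x)$ to match every $\widehat h_j$ within $o(\sqrt{\log n}/n)$. We construct a model in which, along a subsequence, only functions of large norm can do this.

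### 4.3 Convergence rates of $\widehat f_n$

**Theorem 3.** *Suppose $\mu\le\beta P_Z$ for a constant $\beta$.*

*(a) If $f\in\mathcal H$ and $R_n=n^{1/4}(\log n)^{-1/8}$, then $\mathbb E\|f-\widehat f_n\|_2^2\lesssim n^{-1/2}(\log n)^{1/4}$.*

*(b) If $f=\mathbb E[w(Z)k(\cdot,Z)]$ with $\mathbb Ew(Z)^2\le R^2/4$, and $R_n=R$, then $\mathbb E\|f-\widehat f_n\|_2^2\lesssim n^{-2/3}(\log n)^{1/3}$.*

*The implied constants depend only on $\beta$, $C_k$, $\|f\|_2$, and on $\|f\|_{\mathcal H}$ or $R$ respectively.*

The hypotheses of [1, Theorem 2] imply those of (a). The rates there, which hold with high probability and up to logarithms, are $n^{-2/d}$ for $d>4$ and $n^{-1/2+\epsilon}$ for $d\le4$. The exponents $1/2$ and $2/3$ are those familiar from kernel ridge regression without capacity assumptions.

No estimator improves on the exponent in (b) uniformly over models. To see this, let $m\asymp n^{1/3}$ be even, let $\mu=P_Z$ be uniform on $\{1,\dots,m\}$ with $Z$ independent of $X$, and let $k(x,z)=1+\mathbf 1\{x=z\}$. Consider the densities $1\pm1/m$ with opposite signs at $2i-1$ and $2i$. They satisfy (b) with $w=m/(m+1)\pm1$ and $R=4$. Neighboring densities have squared Hellinger distance $O(1/n)$, so Assouad's lemma [16, Chapter 2] gives a maximal risk of at least $cm^{-2}\asymp n^{-2/3}$.

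## 5 Conclusion

Condition (R) characterizes the radii for which the fbKDE is consistent over the whole class of models, and on that class weak and strong consistency hold for the same radii. The counterexample uses $d\ge4$, an unbounded density and a slowly decaying kernel. Larger radii may be admissible for bounded densities or for a particular kernel such as the Gaussian. We have not determined those thresholds, and dependent data remain untreated.

## 6 Proofs

### 6.1 Oracle inequality

We need two auxiliary lemmas. In both, $(\mathcal F_i)$ is a filtration and $\mathbb E_{i-1}$ is conditional expectation given $\mathcal F_{i-1}$.

**Lemma 4.** *Let a separable Hilbert space be an orthogonal sum of subspaces with projections $Q_q$. Let $\psi_1,\dots,\psi_N$ be adapted copies of a random vector $\psi$, with $\psi_i$ independent of $\mathcal F_{i-1}$. Suppose that $\|\psi\|\le1$, that each value of $\psi$ lies in one of the subspaces, and that $N\,\mathbb E\langle\psi,h\rangle^2\le\tau\|h\|^2$ for all $h$.*

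*Then for each $\Lambda>0$ there are $\mathcal F_{i-1}$-measurable orthogonal projections $\Pi_i$, commuting with every $Q_q$, such that the vectors $\rho_i=\psi_i-\Pi_i\psi_i$ satisfy*

$$\sum_{i\le N}\langle\rho_i,h\rangle^2\le(\Lambda+2)\|h\|^2\quad\text{for all }h,$$

*and, for all $i$ and $q$,*

$$\mathbb E\|Q_q\Pi_i\psi_i\|^2\le(\tau/\Lambda)^2\,\mathbb E\|Q_q\psi\|^2 .$$

*Proof.* Start with $\Sigma_0=0$. Let $\Pi_i$ be the spectral projection of $\Sigma_{i-1}$ on $(\Lambda+1,\infty)$, and put $\Sigma_i=\Sigma_{i-1}+\rho_i\otimes\rho_i$. By induction these operators commute with every $Q_q$, and $\rho_i$ lies in the same subspace as $\psi_i$.

The space $\ker\Pi_i$ is invariant under $\Sigma_{i-1}$ and contains $\rho_i$. On this space $\Sigma_i$ has norm at most $\Lambda+2$, and on its orthogonal complement $\Sigma_i=\Sigma_{i-1}$. By induction $\|\Sigma_N\|\le\Lambda+2$, which is the first claim.

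The nonzero eigenvalues of $Q_q\Sigma_{i-1}$ are those of the Gram matrix of $Q_q\rho_1,\dots,Q_q\rho_{i-1}$. The diagonal entries of that matrix are at most 1. By Weyl's inequality, its off-diagonal part has at least $\operatorname{rank}(Q_q\Pi_i)$ eigenvalues larger than $\Lambda$. Hence

$$\Lambda^2\operatorname{rank}(Q_q\Pi_i)\le2\sum_{j<j'<i}\langle Q_q\rho_j,\rho_{j'}\rangle^2 .$$

For $j<j'$,

$$\mathbb E_{j'-1}\langle Q_q\rho_j,\rho_{j'}\rangle^2=\mathbb E_{j'-1}\langle(I-\Pi_{j'})Q_q\rho_j,\psi_{j'}\rangle^2\le\frac\tau N\|Q_q\psi_j\|^2 .$$

Thus $\mathbb E\operatorname{rank}(Q_q\Pi_i)\le N\tau\Lambda^{-2}\mathbb E\|Q_q\psi\|^2$. Since $\mathbb E_{i-1}\|Q_q\Pi_i\psi_i\|^2\le(\tau/N)\operatorname{rank}(Q_q\Pi_i)$, the second claim follows. ∎

Write $\|Y\|_{\rm sg}=\inf\{s>0:\mathbb Ee^{Y^2/s^2}\le2\}$ for the sub-Gaussian norm.

**Lemma 5.** *Let $Y_1,\dots,Y_N$ be adapted, with $\sum_iY_i^2\le V$ and $\mathbb E_{i-1}Y_i^2\le\tau/N$. For every $\epsilon\in(0,1]$,*

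$$\Big\|\max_{n\le N}\Big|\sum_{i\le n}(Y_i-\mathbb E_{i-1}Y_i)\Big|\Big\|_{\rm sg}\le C\sqrt v,\qquad v=\epsilon V+2e^{1/(4\epsilon)}\tau .$$

*Proof.* Put $\gamma=2e^{1/(4\epsilon)}$. For all real $y$,

$$e^{y-\epsilon y^2}\le1+y+\gamma y^2 .$$

For $|y|\le1$ this follows from $e^y\le1+y+y^2$. For $|y|>1$, the left side is at most $e^{1/(4\epsilon)}\le(\gamma-1)y^2$, while $1+y+y^2\ge0$.

Consequently, for real $\theta$,

$$\exp\sum_{i\le n}\Big(\theta(Y_i-\mathbb E_{i-1}Y_i)-\epsilon\theta^2Y_i^2-\gamma\theta^2\tau/N\Big)$$

is a supermartingale. Its maximal inequality, with $\theta=\pm x/(2v)$, shows that the maximum in the lemma exceeds $x$ with probability at most $2e^{-x^2/(4v)}$. ∎

**Proof of Lemma 1.** By rescaling $k$ and $\alpha$, assume $C_k=1$. Put $\phi(x)=k(\cdot,x)$. Unmarked norms and inner products are those of $\mathcal H$, so $\|\phi(x)\|\le1$. Let $\mathcal F_i$ be generated by the first $i$ pairs.

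*Step 1: spectral bands.* Set

$$a=\|f\|_2^2=\mathbb Ef(X),\qquad d\nu=\min(f/a,1)\,d\mu,\qquad m(x)=\lceil\log_2\max(f(x),a)\rceil .$$

Then $\nu$ is finite, and

$$\nu\le\mu,\qquad dP\le2^{m}d\nu,\qquad\mathbb E2^{m(X)}\le4a. \tag{3}$$

Let $T=\int\phi\otimes\phi\,d\nu$, so that $\langle h,Th\rangle=\int h^2d\nu$. For $s\in\mathbb Z$, let $E_s$ be the spectral projection of $T$ on $[2^{-s},2^{1-s})$. Functions in $\ker T$ vanish $\nu$-a.e., so separability gives $\phi(X)=\sum_sE_s\phi(X)$ almost surely.

For $u\perp\ker T$, define $\|u\|_*^2=\sum_s2^s\|E_su\|^2$. This is a Hilbert norm on the subspace where it is finite. On that subspace, Cauchy–Schwarz and (3) give

$$|\langle u,h\rangle|\le\|u\|_*\langle h,Th\rangle^{1/2}\le\|u\|_*\|h\|_2\qquad(h\in\mathcal H\cap L^2_\mu). \tag{4}$$

*Step 2: cutting $\phi(x)$ into pieces.* Fix an integer $\ell_0$, to be chosen in terms of $\eta$. For $b\ge0$ define

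$$L_b=\max(1,\lfloor\ell_b/4\rfloor),\qquad\ell_{b+1}=\ell_b+L_b,\qquad\tau_b=2^{2-\ell_b},\qquad\Lambda_b=1+2^{-\ell_0-(\ell_b-\ell_0)/8}.$$

Note that $\tau_b\le4\Lambda_b$, and that $\ell_{b+1}\ge\frac98\ell_b$ once $\ell_b\ge1$.

Fix $r\ge1$ and put $N=2^r$. The objects below depend on $r$, although the notation does not show it. Let

$$\psi^{\rm low}(x)=\sum_{s<r+m(x)+\ell_0}E_s\phi(x).$$

The remaining indices $s$ are partitioned into the windows

$$r+m(x)+\ell_b\le s<r+m(x)+\ell_{b+1},\qquad b\ge0 .$$

Window $b$ meets at most two of the cells $[qL_b,(q+1)L_b)$, $q\in\mathbb Z$. Split it accordingly into a first part and a possibly empty second part. For $p=(b,1)$ or $(b,2)$, let $\psi^p(x)$ be the sum of $E_s\phi(x)$ over the corresponding part. Almost surely,

$$\phi(X)=\psi^{\rm low}(X)+\sum_p\psi^p(X)$$

is an orthogonal decomposition.

For $p$ belonging to window $b$ and $h\in\mathcal H$, Cauchy–Schwarz gives

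$$\langle\psi^p(x),h\rangle^2\le2^{1-r-m(x)-\ell_b}\sum_s2^s(E_sh)(x)^2 .$$

Integrating, and using (3) and $\int(E_sh)^2d\nu\le2^{1-s}\|E_sh\|^2$, we obtain

$$N\,\mathbb E\langle\psi^p(X),h\rangle^2\le\tau_b\|h\|^2. \tag{5}$$

Apply Lemma 4 to $\psi^p(X_1),\dots,\psi^p(X_N)$ with parameters $\tau_b$ and $\Lambda_b$, taking for $Q_q$ the sum of the $E_s$ over cell $q$. Call the resulting objects $\Pi_i^p$ and $\rho_i^p$.

The vector $\rho_i^p$ involves only bands with $s-r-m(X_i)\in(\ell_b-L_b,\ell_b+2L_b)$. These intervals have bounded overlap, because $L_b=1$ for $\ell_b<4$, while for $\ell_b\ge4$ they lie in $(\frac34\ell_b,\frac32\ell_b)$. For any finite set of pieces, therefore,

$$\Big\|\sum_p\rho_i^p\Big\|^2\le C\sum_p\|\psi^p(X_i)\|^2\le C .$$

It follows that the series

$$\rho_i=\sum_p\rho_i^p,\qquad u_i=\psi^{\rm low}(X_i)+\sum_p\Pi_i^p\psi^p(X_i)$$

converge in $\mathcal H$ with uniformly bounded partial sums, and $\phi(X_i)=u_i+\rho_i$ almost surely. In particular, conditional expectations may be taken term by term.

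*Step 3: the vectors $u_i$.* Put $S_n=\sum_{i\le n}(u_i-\mathbb E_{i-1}u_i)$, and write $S_n=S_n^{\rm low}+\sum_pS_n^p$ according to the definition of $u_i$. For a family of processes indexed by $r$, define

$$[S]=\Big(\sum_{r\ge1}4^{-r}\,\mathbb E\max_{n\le2^r}\|S_n\|_*^2\Big)^{1/2}.$$

Doob's inequality and orthogonality of martingale increments give

$$[S^{\rm low}]^2\le4\,\mathbb E\sum_s\|E_s\phi(X)\|^2\sum_{r>s-m(X)-\ell_0}2^{s-r}\le16\cdot2^{\ell_0}a .$$

The weights $2^s$ vary by a factor of at most $2^{L_b}$ on a cell. Hence Lemma 4 gives

$$\mathbb E\|\Pi_i^p\psi^p(X_i)\|_*^2\le2^{L_b}\frac{\tau_b^2}{\Lambda_b^2}\,\mathbb E\|\psi^p(X)\|_*^2\le\frac{16\cdot2^{r+2L_b-\ell_b}}{\Lambda_b^2}\,\mathbb E\big[2^{m(X)}\|\psi^p(X)\|^2\big].$$

For fixed $x$ and $b$, each $s$ lies in window $b$ for at most $L_b$ values of $r$. Thus $\sum_r\|\psi^p(x)\|^2\le L_b$, and Doob's inequality yields

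$$[S^p]\le C\sqrt a\,\zeta_b,\qquad\zeta_b=\sqrt{L_b}\,2^{L_b-\ell_b/2}/\Lambda_b .$$

If $\ell_0\ge1$, then $\zeta_b\le2\sqrt{1+\ell_b}\,2^{-\ell_b/4}$. If $\ell_0\le0$, put $j=\ell_b-\ell_0$. Then $L_b\le1+j/4$, so $\zeta_b\le2\sqrt{1+j}\,2^{\ell_0/2-j/8}$. In both cases $\sum_b\zeta_b\le C2^{\ell_0/2}$.

Define $U_r=2^{1-r}\max_{n\le2^r}\|S_n\|_*$. Minkowski's inequality now gives

$$\sum_r\mathbb EU_r^2=4[S]^2\le C2^{\ell_0}a. \tag{6}$$

*Step 4: the vectors $\rho_i$.* For $j\le N$ let

$$W_j=\max_{n\le N}\Big|\sum_{i\le n,\ i\ne j}\langle\rho_i-\mathbb E_{i-1}\rho_i,\phi(Z_j)\rangle\Big| .$$

We treat each piece $p$, and the ranges $i<j$ and $i>j$, separately. For $i<j$, condition on $Z_j$, which is independent of $\mathcal F_{j-1}$. For $i>j$, condition on $\mathcal F_j$. In either case $h=\phi(Z_j)$ becomes a fixed vector of norm at most 1.

By Lemma 4 and (5), the variables $Y_i=\langle\rho_i^p,h\rangle$ satisfy the hypotheses of Lemma 5 with $V=\Lambda_b+2$ and $\tau=\tau_b$. Choose $\epsilon=1/\max(1,\ell_b)$. Since $\tau_b\le4\Lambda_b$, and $e^{\ell/4}2^{-\ell}\le C/\ell$ for $\ell\ge1$, this gives $v\le C\Lambda_b/\max(1,\ell_b)$. Summing over the pieces,

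$$\|W_j\|_{\rm sg}\le C\sum_b\max(1,\ell_b)^{-1/2}+C2^{-\ell_0/2}\le
\begin{cases}C_1\ell_0^{-1/2},&\ell_0\ge1,\\ C_12^{-\ell_0/2},&\ell_0\le0,\end{cases}$$

for an absolute constant $C_1$.

Let $\ell_0$ be the least integer for which the right side is at most $\eta$. Then $2^{\ell_0}\le C\eta^{-2}e^{C/\eta^2}$, so (6) is the required bound on $U_r$. By a union bound, $D_r=\eta^{-1}\max_{j\le N}W_j$ has the required tail.

*Step 5: conclusion.* For $N/2<n\le N$ and $j\le n$,

$$(n-1)(\widehat h_j-h_j)=\langle S_n,\phi(Z_j)\rangle-\langle u_j-\mathbb E_{j-1}u_j,\phi(Z_j)\rangle+\sum_{i\le n,\ i\ne j}\langle\rho_i-\mathbb E_{i-1}\rho_i,\phi(Z_j)\rangle .$$

The last two terms together have absolute value at most $C+\eta D_r$. Multiply by $\alpha_j$ and sum over $j$. The first term becomes $\langle S_n,f_\alpha\rangle$. By (4) and $n-1\ge N/2$, its absolute value is at most $(n-1)U_r\|f_\alpha\|_2$. ∎

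**Proof of Lemma 2.** Since $\widehat\alpha$ minimizes the quadratic $J_n$ over a convex set, $J_n(\alpha)\ge J_n(\widehat\alpha)+\|f_\alpha-\widehat f_n\|_2^2$ for $\alpha\in A_n$. Equivalently,

$$\|f-\widehat f_n\|_2^2\le\|f-f_\alpha\|_2^2+2(H_n-H)(\widehat\alpha-\alpha)-\|f_{\widehat\alpha-\alpha}\|_2^2 .$$

Lemma 1, together with $2U_rx-x^2\le U_r^2$ and $\|\widehat\alpha-\alpha\|_1\le2R_n$, gives (1). Since $\mathbb ED_r\le C\sqrt{\log n}$, for $\eta\ge1$ the expected remainder is at most $C(\|f\|_2^2\eta^{-2}+\eta\varepsilon_n)$. Taking $\eta=\max\{1,(\|f\|_2^2/\varepsilon_n)^{1/3}\}$ gives (2). ∎

### 6.2 Consistency of $\widehat f_n$

**Proof of Theorem 1.** By separability, almost surely the functions $k(\cdot,Z_j)$ form a dense subset of the support of their law. Their span is then dense in $\mathcal V$. Since $R_n\to\infty$, each finite linear combination is eventually feasible. Hence

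$$\inf_{\alpha\in A_n}\|f_{\mathcal V}-f_\alpha\|_2^2\to0$$

almost surely, and in expectation by dominated convergence. By Pythagoras, (1) remains true with $f_{\mathcal V}$ in place of $f$ in both norms.

Fix $\eta>0$. Since $\sum_r\mathbb EU_r^2<\infty$, we have $U_r^2\to0$ almost surely and in expectation. Also $\mathbb P(D_r>\sqrt r)\le2(2/e)^r$, so almost surely $D_r\le\sqrt r$ for all large $r$. Therefore, almost surely,

$$\limsup_n\|f_{\mathcal V}-\widehat f_n\|_2^2\le CC_k\,\eta\,\limsup_n\frac{R_n\sqrt{\log n}}n .$$

This argument is pathwise, so the radii may be random. For deterministic radii the same bound holds for the expected error, since $\mathbb ED_r\le C\sqrt r$. Let $\eta\to0$ along a sequence. ∎

**Proof of Lemma 3.** Let $g\in L^2_\mu$ be orthogonal to $\mathcal V$. The continuous function $K*(g\mu)$ vanishes $P_Z$-a.e., and hence on $\mathcal X$. In the Gaussian case it is real analytic and vanishes on a set of positive Lebesgue measure, so the same conclusion holds. Integrating against $g\mu$ shows that $|\widehat{g\mu}|^2$ has integral zero with respect to the spectral measure of $K$. Thus the Fourier transform $\widehat{g\mu}$ vanishes a.e., and $g=0$. ∎

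### 6.3 Necessity of condition (R)

Fix $d\ge4$. In this subsection constants may depend on $d$. Norms written with $L^q$ refer to Lebesgue measure unless another measure is shown, and $|B|$ is the volume of $B$.

Let $\varsigma$ be the uniform probability measure on the unit sphere. Put

$$\mathcal Eh(x)=\int e^{ix\cdot\omega}h(\omega)\,d\varsigma(\omega),\qquad\Omega(x)=\mathcal E1(x)=\Omega_d(|x|).$$

Standard Bessel function formulas give $\Omega_d'(u)=-(u/d)\Omega_{d+2}(u)$ and, as $u\to\infty$,

$$\Omega_d(u)=c_du^{-(d-1)/2}\big(\cos(u-(d-1)\pi/4)+O(1/u)\big),\qquad c_d>0 .$$

Hence, for $M\ge1$,

$$|\Omega(x)|\le C(1+|x|)^{-(d-1)/2},\qquad\int_{|x|\le M}\Omega^2\asymp M,\qquad|\Omega_d'(u)|\le Cu(1+u^2)^{-5/4}. \tag{7}$$

Let $B$ and $B'$ be the closed balls of radii $M$ and $M/2$ about the origin. We use the estimates

$$\|\mathcal Eh\|_{L^2(B)}\le C\sqrt M\,\|h\|_{L^2(\varsigma)},\qquad\|\mathcal Eh\|_{L^4(\mathbb R^d)}\le C\|h\|_{L^2(\varsigma)}. \tag{8}$$

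The first is the Agmon–Hörmander estimate [14, Theorem 7.1.26]. The second is Tomas's theorem [15], which applies because $4>2(d+1)/(d-1)$.

**The kernel.** Let $k(x,z)=K(x-z)$, where

$$K=\Omega+AK_0,\qquad K_0(x)=(1+|x|^2)^{-1/4}.$$

The radial derivative of $K_0$ is $-\frac u2(1+u^2)^{-5/4}$. By (7), we can fix $A$ so large that $K$ decreases strictly to zero as a function of $|x|$. The function $K$ is smooth and Lipschitz. Both summands are positive definite and $K_0$ is a scale mixture of Gaussians, so $K$ satisfies the spectral condition of Lemma 3.

We remove $K_0$ with a filter. Let $\chi$ be the $(d+1)$-fold convolution power of $(\delta_0-\varsigma)/(1-\Omega_d(1))$. This is a finite signed measure supported in $\{|x|\le d+1\}$. Since $\varsigma*\Omega=\Omega_d(1)\Omega$, we have $\chi*\Omega=\Omega$. The function $\chi*K_0$ is a constant multiple of an average of differences of order $d+1$ of $K_0$, so it is $O((1+|x|)^{-d-1})$. Thus

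$$\chi*K=\Omega+e_0,\qquad e_0\text{ even, bounded and integrable}. \tag{9}$$

Below, $\operatorname{Av}$ denotes the average over $z\in B'$, or over $(z,z')\in B'\times B'$.

**Lemma 6.** *Let $\kappa=\Omega+e$, where $e$ is even, $\|e\|_\infty\le1+\|e_0\|_\infty$ and $\|e\|_{L^1}\le\sqrt M$. For $z,z'\in B'$ put $\kappa_z=\kappa(\cdot-z)\mathbf 1_B$ and $G(z,z')=M^{-1}\int\kappa_z\kappa_{z'}$. Then*

$$|G|\le C,\qquad\operatorname{Av}G\le CM^{1-d},\qquad\operatorname{Av}G^2\le CM^{1-d},\qquad\operatorname{Av}G^4\le CM^{-d},$$

*and $\operatorname{Av}\big|\int\kappa_z\big|\le CM$.*

*Proof.* For $F\in L^2$ supported in $B$, we have $\Omega*F=\mathcal E\mathcal E^*F$. By (8), duality, and Young's inequality for $e*F$,

$$\|\kappa*F\|_{L^2(B)}\le CM\|F\|_{L^2},\qquad\|\kappa*F\|_{L^4}\le C\sqrt M\|F\|_{L^2}. \tag{10}$$

By (7), $\|\kappa_z\|_{L^2}^2\le CM$, which bounds $|G|$. Since $G(\cdot,z')=M^{-1}\kappa*\kappa_{z'}$, (10) gives $\int_{B'}G^2dz\le CM$ and $\int_{B'}G^4dz\le C$. The other two claims follow from (10), because

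$$\operatorname{Av}G=M^{-1}|B'|^{-2}\|\kappa*\mathbf 1_{B'}\|_{L^2(B)}^2,\qquad\int\kappa_z=(\kappa*\mathbf 1_B)(z). \qquad∎$$

The next lemma shows that on a sparsely sampled ball, no function of moderate norm reproduces the empirical kernel sums.

**Lemma 7.** *Fix $t\in(0,1]$, and put $M=n^{1/(d+1)^2}$ and $p=t|B|/(Mn)$. Suppose that the restrictions of $P$ and $\mu$ to $B$ are uniform, with total masses $p$ and $p^2t^{-1/2}$. For $g\in L^2_\mu$ let*

$$\Delta_g(z)=\sum_{i\le n:\,X_i\in B}K(X_i-z)-(n-1)\int_BK(x-z)g(x)\,d\mu(x).$$

*If $n$ exceeds a threshold depending only on $d$ and $t$, then with probability at least $1-Ct^{1/8}$,*

$$\sup_{z\in B}|\Delta_g(z)|\ge c_0\sqrt{t\log n}\qquad\text{for all }g\text{ with }\|g\|_2\le t^{-1/8}.$$

*The constants $C$ and $c_0>0$ depend only on $d$.*

*Proof.* Throughout, $n$ is large in terms of $d$ and $t$. Note that $nP$ has Lebesgue density $t/M$ on $B$. Define $\theta>0$ by $t\theta^2=c_1\log M$, where $c_1$ is a small constant chosen below.

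By (9), Lemma 6 applies to both $\kappa=\chi*K$ and $\widetilde\kappa=\Omega\mathbf 1_{\{|x|>\theta\}}$. Denote the corresponding functions by $G$ and $\widetilde G$. Put $q_z=\theta\widetilde\kappa_z$, so that $|q_z|\le1/2$ by (7). Write $Pq=\int q\,dP$, and define

$$w(z)=\prod_{i\le n}\big(1+q_z(X_i)-Pq_z\big)\ge0,\qquad\xi(z)=\sum_{i\le n}\kappa_z(X_i),$$

$$W=\operatorname{Av}w(z),\qquad y=\operatorname{Av}\big[w(z)\kappa_z\big].$$

We show that the weights $w$ concentrate where $\xi$ is large, while the function $y$ has small norm.

*First moments.* We have $\mathbb Ew(z)=1$. Under the probability measure $w(z)\,d\mathbb P$, the $X_i$ are iid with law $(1+q_z-Pq_z)P\le2P$. Under this measure $\xi(z)$ has variance at most $2tG(z,z)\le C$, and mean

$$\frac{t\theta}M\int\widetilde\kappa_z\kappa_z+(1-Pq_z)\frac tM\int\kappa_z .$$

By (7), $\int\widetilde\kappa_z\kappa_z\ge\int_{|x|\le M/2}\Omega^2-C\sqrt M\ge c_2M$ for a constant $c_2>0$. By Lemma 6, the second term of the mean has average absolute value at most $C$. Therefore

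$$\mathbb E\operatorname{Av}\big[w(z)\,(c_2t\theta-\xi(z))_+\big]\le C. \tag{11}$$

*Second moments.* We have $\mathbb Ew(z)w(z')=(1+\Psi/n)^n$, where

$$\Psi(z,z')=t\theta^2\widetilde G(z,z')-n\,Pq_z\,Pq_{z'} .$$

The last term has absolute value at most $np^2\le M^{-d}$. Choose $c_1$, depending only on $d$, so that $|\Psi|\le\frac12\log M$. Then

$$|\mathbb Ew(z)w(z')-1|\le e^{|\Psi|}-1\le\min\big\{\sqrt M|\Psi|,\ 2|\Psi|+\sqrt M|\Psi|^3\big\}.$$

Lemma 6 gives $\operatorname{Av}\Psi^2\le C(t\theta^2)^2M^{1-d}$ and $\operatorname{Av}\Psi^4\le C(t\theta^2)^4M^{-d}$. In particular,

$$\operatorname{Var}W\le CM^{1-d/2}\log M\to0. \tag{12}$$

By Hölder's inequality and Lemma 6,

$$\begin{aligned}
\mathbb E\|y\|_{L^2}^2&=M\operatorname{Av}\big[G(z,z')\,\mathbb Ew(z)w(z')\big]\\
&\le M\operatorname{Av}G+2M\operatorname{Av}|G\Psi|+M^{3/2}\operatorname{Av}|G\Psi^3|\\
&\le CM^{2-d}\big(1+t\theta^2+(t\theta^2)^3M^{-1/2}\big)\le Ct\theta^2M^{2-d}.
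\end{aligned}$$

Since $n\|y\|_2=t^{3/4}|B|^{1/2}M^{-1}\|y\|_{L^2}$, it follows that

$$\mathbb E\big[t^{-1/8}\,n\|y\|_2\big]\le Ct^{1/8}\cdot t\theta. \tag{13}$$

*Conclusion.* Since $t\theta\to\infty$, (11)–(13) show that the following holds with probability at least $1-Ct^{1/8}$: $W\ge1/2$, and the random variables inside the expectations in (11) and (13) are each at most $c_2t\theta/8$.

Now $(\chi*\Delta_g)(z)=\xi(z)-(n-1)\int\kappa_zg\,d\mu$. On the event just described, every $g$ with $\|g\|_2\le t^{-1/8}$ therefore satisfies

$$W\sup_{B'}|\chi*\Delta_g|\ge\operatorname{Av}[w\xi]-n\|y\|_2\|g\|_2\ge c_2t\theta\Big(W-\frac14\Big)\ge\frac12c_2t\theta\,W .$$

Finally, $\sup_{B'}|\chi*\Delta_g|\le C\sup_B|\Delta_g|$ and $t\theta=\sqrt{c_1t\log M}$. ∎

**Proof of Theorem 2.** Suppose first that $R_n\le R$ along a subsequence. There $|\widehat f_n|\le K(0)R$. Take $f$ to be the constant $K(0)R+1$, take $\mu$ to be a Gaussian measure scaled to have mass $1/f$, and take $f_\Gamma$ Gaussian. Then $\mathcal V=L^2_\mu$ by Lemma 3, and the error stays bounded away from zero along the subsequence.

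Now suppose that $R_n\sqrt{\log n}/n\to\infty$ along a subsequence. We select $n_1<n_2<\cdots$ from it. Every requirement below asks only that $n_l$ exceed a threshold depending on $l$, $d$ and the sequence $(R_n)$.

*The model.* Let $t_l=2^{-l}$, and define $M_l$ and $p_l$ from $(t_l,n_l)$ as in Lemma 7. We require $p_l\le2^{-l-1}$. Let $B_0$ be the closed unit ball. Choose closed balls $B_l=B(x_l,M_l)$ successively, each so far from the earlier ones that $|x-z|\ge1$ and $K(x-z)\le n_l^{-2}$ whenever $z\in B_l$ and $x$ lies in an earlier ball. Since $n_l$ increases,

$$0<K(x-z)\le n_l^{-2}\qquad(z\in B_l,\ x\in B_{l'},\ l\ge1,\ l'\ne l). \tag{14}$$

Let $\pi_l$ be the uniform probability measure on $B_l$, and put $p_0=1-\sum_{l\ge1}p_l\ge1/2$. Define

$$P=\sum_{l\ge0}p_l\pi_l,\qquad\mu=p_0\pi_0+\sum_{l\ge1}p_l^2t_l^{-1/2}\pi_l .$$

Then $\mu(\mathbb R^d)\le2$, and $f=dP/d\mu$ satisfies $\|f\|_2^2=p_0+\sum_{l\ge1}t_l^{1/2}\le4$. Since $f$ is constant on each of these separated balls, it has a continuous nonnegative version on $\mathbb R^d$.

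Let the law of $\Gamma$ be the mixture of a standard Gaussian, with weight $1/2$, and the uniform laws on $B(x_l,M_l+1)$, with weights $2^{-l-1}$. Then $Z$ has a positive density, so $\mathcal V=L^2_\mu$ by Lemma 3. Because $P(B_0)\ge1/2$, that density is at least $c2^{-l}M_l^{-d}$ on $B_l$.

*The optimality condition.* Put

$$\lambda_n=\max_{j\le n}\Big|\widehat h_j-\int k(x,Z_j)\widehat f_n(x)\,d\mu(x)\Big|=\tfrac12\|\nabla J_n(\widehat\alpha)\|_\infty .$$

First-order optimality over $A_n$ gives $R_n\lambda_n=H_n(\widehat\alpha)-\|\widehat f_n\|_2^2$. Apply Lemma 1, use $H(\widehat\alpha)\le\|f\|_2\|\widehat f_n\|_2$, and maximize over $\|\widehat f_n\|_2$. This yields

$$(n-1)\lambda_n\le\frac{n(2+U_r)^2}{4R_n}+K(0)(C+\eta D_r). \tag{15}$$

*Four events.* Fix $l\ge1$, and write $n,M,t,p$ for $n_l,M_l,t_l,p_l$. If $n$ is large enough, the following hold together with probability at least $1-Ct^{1/8}$.

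1. The conclusion of Lemma 7 holds for $B_l$. The lemma applies by translation invariance.
2. Every point of $B_l$ is within $M^{-d}$ of some $Z_j\in B_l$ with $j\le n$. Indeed, cover $B_l$ by $CM^{d(d+1)}$ balls of radius $M^{-d}/2$ centered in $B_l$. The intersection of any one of them with $B_l$ contains no such $Z_j$ with probability at most $\exp(-c2^{-l}M^{d+1})$.
3. At most $M^{d-1/2}$ of $X_1,\dots,X_n$ lie in $B_l$. This follows from Markov's inequality, since $np\le CM^{d-1}$.
4. We have $(n-1)\lambda_n\le\frac12c_0\sqrt{t\log n}$. To see this, take $\eta=c\sqrt t$ in (15), with $c$ small. Then $D_r\le\sqrt r$ with probability at least $1-2(2/e)^r$, the moment $\mathbb EU_r^2$ is bounded in terms of $t$ and $d$ alone, and $n/R_n=o(\sqrt{\log n})$ along the subsequence.

None of these estimates depends on the choice of $n_{l'}$ for $l'\ne l$.

Suppose that the four events hold and that $g=\widehat f_n$ has $\|g\|_2\le t^{-1/8}$. For $Z_j\in B_l$, the quantities $\Delta_g(Z_j)$ and $(n-1)\big(\widehat h_j-\int k(\cdot,Z_j)g\,d\mu\big)$ differ only by the term $i=j$ and by contributions from the other balls. By (14) and event 4,

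$$|\Delta_g(Z_j)|\le(n-1)\lambda_n+K(0)+\frac{1+\sqrt2\,t^{-1/8}}n\le\frac12c_0\sqrt{t\log n}+C .$$

By event 3 and Cauchy–Schwarz, $\Delta_g$ has Lipschitz constant at most $C(M^{d-1/2}+np\,t^{-3/8})$, which is at most $M^d$ for large $n$. Event 2 then gives

$$\sup_{B_l}|\Delta_g|\le\tfrac12c_0\sqrt{t\log n}+C+1 .$$

For large $n$ this contradicts event 1.

We have shown that $\mathbb P(\|\widehat f_{n_l}\|_2\le2^{l/8})\le C2^{-l/8}$ for every $l$. By the Borel–Cantelli lemma, $\|\widehat f_{n_l}-f\|_2\to\infty$ almost surely. ∎

### 6.4 Convergence rates of $\widehat f_n$

**Proof of Theorem 3.** We bound the approximation term by Maurey's sampling argument. Suppose $g=\mathbb E[w(Z)k(\cdot,Z)]$ with $\mathbb Ew(Z)^2\le R_n^2/4$, and take $\alpha_j=w(Z_j)/n$. Then $\mathbb Ef_\alpha=g$, and Chebyshev's inequality gives $\mathbb P(\alpha\notin A_n)\le1/n$. On that exceptional event use zero weights instead. Since $\|k(\cdot,z)\|_2^2\le\beta C_k^2$,

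$$\mathbb E\inf_{\alpha\in A_n}\|f-f_\alpha\|_2^2\le\|f-g\|_2^2+\frac{\beta C_k^2R_n^2}{4n}+\frac{\|f\|_2^2}n. \tag{16}$$

Part (b) follows from (2) and (16) with $g=f$.

For (a), put $T_Z=\mathbb E[k(\cdot,Z)\otimes k(\cdot,Z)]$ on $\mathcal H$, and let

$$\gamma=\|f\|_{\mathcal H}^2/R_n^2,\qquad w=(T_Z+\gamma)^{-1}f,\qquad g=T_Zw=\mathbb E[w(Z)k(\cdot,Z)].$$

By the spectral theorem, $\mathbb Ew(Z)^2=\langle w,T_Zw\rangle_{\mathcal H}\le\|f\|_{\mathcal H}^2/(4\gamma)=R_n^2/4$. Since $f-g=\gamma w$, we also have $\|f-g\|_2^2\le\beta\|f\|_{\mathcal H}^4/(4R_n^2)$. Now (2) and (16) give

$$\mathbb E\|f-\widehat f_n\|_2^2\lesssim R_n^{-2}+\frac{1+R_n^2}n+\varepsilon_n^{2/3}+\varepsilon_n .$$

For $R_n=n^{1/4}(\log n)^{-1/8}$, each term is $O(n^{-1/2}(\log n)^{1/4})$. ∎
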